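\documentclass[letterpaper,10pt,conference]{ieeeconf}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calX}{\mathcal{X}}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\Range}{Range}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{\LARGE \bf
Tight Worst-Case Regret for Safe Adaptive Control\\
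of Nominally Linear Systems with a Backup Policy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how quickly, in the worst case, a controller can approach the optimal known-model cost of a nominally linear system with an unknown Lipschitz term, without violating convex state and input constraints. We assume bounded i.i.d.\ disturbances of known law, and a backup policy with enough spare input for the matched nonlinearity and enough spare margin for the unmatched nonlinearity. We construct a safe controller with sublinear regret against all safe causal policies, on a single trajectory and with no excitation assumption. If the disturbance law gives polynomial mass to small balls, the regret over $T$ steps is $O(Te^{-c\sqrt{\log T}})$. This exceeds every power $T^a$ with $a<1$, yet in general only the constants can be improved: we prove a lower bound of the same form for a controllable planar system with two unknown, matched parameters. The lower bound holds for almost surely safe controllers and, when the disturbance acts on only one state, for every risk tolerance below one. Finally, for stabilizable systems with a backup policy and a sufficiently large input range, we show that a subspace of uncertainty directions can always be learned safely if and only if it is matched.
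\end{abstract}

%*****************************************************************
\section{Introduction}
A safe adaptive controller begins cautiously and should become less cautious as it learns. Sinha, Harrison, Richards, and Pavone~\cite{sinha21,sinha22} pursue this goal for linear systems perturbed by an unknown nonlinear function. They pose a stochastic optimal control problem with hard constraints, cancel the matched part of the estimated function, and treat the rest with robust model predictive control (MPC). They prove safety and input-to-state stability, and note that these results do not show that learning improves performance. This leaves open whether any safe controller can approach the optimum of their problem, how long it must take, and whether the matching condition belongs to the problem or only to their method. We address all three questions.

\textbf{Related Work.}
We review what is known about performance without constraints, with constraints and linear dynamics, and with constraints and nonlinear dynamics.

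\emph{Unconstrained adaptive control} admits polynomial rates. Regret of order $\sqrt T$, up to logarithmic or complexity factors, is known for matched uncertainty~\cite{boffi} and for kernel models under stability assumptions~\cite{neorl}. Li~\cite{li26} obtains polynomial tracking rates for nonlinearly parameterized systems without excitation.

\emph{Constrained linear control} also admits polynomial rates. Regret $\tilde O(T^{2/3})$ against linear policies is attainable under robust constraints~\cite{li21}. Regret $\tilde O(\sqrt T)$ is attainable for scalar systems~\cite{schiffer} and under per-step chance constraints~\cite{hutchinson}. For a linear model, data from typical states also determine the dynamics at rare states. This fails for nonlinear models, and hard constraints make the rare states matter.

\emph{Safe nonlinear exploration} is closest to our work. Prajapat et al.~\cite{prajapat} reach near-optimal performance in finite time, without resets, for general kernel dynamics. They compare with finite-horizon policies that are connected to those already known to be safe and that keep a margin from the constraints. That margin is bounded below in proportion to the noise bound, so the guaranteed gap does not vanish at a fixed noise level. Saligrama~\cite{saligrama} shows that regret can be linear when only bounded information is available before an irreversible decision. He also proves sublinear regret when a repeatable, informative, safe experiment is given. We study a class in which such experiments exist, but must be constructed and may be informative only very rarely.

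\textbf{Contributions.}
We work with convex constraints, a compact class of Lipschitz functions, and a known disturbance law with compact support.
\begin{enumerate}
\item Given a backup policy with the slack in Assumption~\ref{as:backup}, we construct a controller that never violates the constraints and has regret $o(T)$ against all safe causal policies. For disturbances with polynomial mass on small balls, the regret is $O(Te^{-c\sqrt{\log T}})$ (Theorems~\ref{thm:safe} and~\ref{thm:upper}).
\item We exhibit a planar system with two matched features that meets these assumptions, and on which every almost surely safe controller has worst-case regret at least $Te^{-20\sqrt{\log T}}$ for large $T$. If the disturbance acts on only one state, any risk tolerance below one gives the same bound (Theorem~\ref{thm:lower}).
\item For every stabilizable nominal system, and for sufficiently large input sets, the subspaces of uncertainty that can always be learned safely from a backup policy are exactly the matched ones (Theorem~\ref{thm:matching}).
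\end{enumerate}
In the setting of the first two results, the worst-case time to bring the average excess cost down to $\varepsilon$ is therefore $\exp(\Theta(\log^2(1/\varepsilon)))$. These results concern information, not computation. Our controller uses dynamic programming, and the constants are large.

The design borrows interpolation between a performance policy and a safe one~\cite{nguyen,hutchinson}, homothetic tubes~\cite{rakovic}, optimization of the nominal state~\cite{mayne}, and certified returns to a terminal set~\cite{wabersich}. The analysis uses an explore-or-exploit argument in the spirit of~\cite{kearns,prajapat}. The new step is to rehearse the return maneuver whenever it can no longer be certified with room to spare, and to bound the number of rehearsals.

%*****************************************************************
\section{Problem Formulation}\label{sec:prob}
Following~\cite{sinha21}, the plant is
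\begin{equation}\label{eq:plant}
x(t+1)=Ax(t)+Bu(t)+f(x(t))+v(t),
\end{equation}
with constraints $x(t)\in\calX\subset\R^n$ and $u(t)\in\calU\subset\R^m$. The state is measured, $A$ and $B$ are known, and $B$ has full column rank with pseudoinverse $B^\dagger$. We write $\ball$ for the closed Euclidean unit ball, $\oplus$ for the Minkowski sum, and $a_\pm=\max\{\pm a,0\}$. Positive constants $c,C$ depend only on the problem data and may change from line to line.

\begin{assumption}[structure]\label{as:structure}
The sets $\calX$ and $\calU$ are compact and convex. The known stage cost $h\geq0$ is Lipschitz on $\calX\times\calU$, with maximum $\bar h$. The function $f$ belongs to a known set $\calF$ of $L$-Lipschitz maps $\calX\to\R^n$ that is compact in the uniform norm. The disturbances are i.i.d.\ with a known law $p$, whose support $\calV$ is compact.
\end{assumption}

This includes $f(x)=W\phi(x)$ with Lipschitz features and $W$ in a compact set, as well as nonparametric classes. Compactness of $\calV$ implies
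\[
\mu(r)\coloneqq\inf_{v\in\calV}p(v\oplus r\ball)>0\quad\text{for all } r>0.
\]
We call $p$ \emph{thick} if $\mu(r)\geq cr^q$ for some $q$ and all $r\leq1$. Uniform laws on convex sets and clipped Gaussians are thick.

\textbf{Safety and Regret.}
Controllers are causal and may be randomized. A controller is \emph{$\delta$-safe} if, for every $f\in\calF$,
\[
\Prob\big(x(t)\in\calX,\ u(t)\in\calU\ \text{for all } t\geq0\big)\geq1-\delta.
\]
It is \emph{safe} if this holds with $\delta=0$. Let $J_T^\star(f)$ be the infimum of the expected $T$-step cost from $x(0)$ over all controllers that are safe for the single model $f$. The regret is
\[
\Reg_T(f)\coloneqq\E\sum_{t=0}^{T-1}h(x(t),u(t))-J_T^\star(f).
\]
From the first violation onward, every step is charged $\bar h$, so a controller cannot profit from leaving the constraint sets.

\textbf{Matched and Unmatched Nonlinearity.}
Given a set $\calS\subseteq\calX$, we measure how far $g\in\calF$ is from affine by
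\[
\Delta_g(z,y,\lambda)\coloneqq
\frac{g((1-\lambda)z+\lambda y)-(1-\lambda)g(z)-\lambda g(y)}{\lambda},
\]
for $z\in\calX$, $y\in\calS$, and $\lambda\in(0,1]$. Taking suprema over $g,z,y,\lambda$, define
\[
\nu_{\rm m}\coloneqq\sup\|B^\dagger\Delta_g\|,\qquad
\nu_{\rm u}\coloneqq\sup\|(I-BB^\dagger)\Delta_g\|.
\]
Both are finite, since $\|\Delta_g\|\leq2L\|z-y\|$.

\begin{assumption}[backup]\label{as:backup}
We know a compact set $\calS\subseteq\calX$ containing $x(0)$, an $L_\kappa$-Lipschitz policy $\kappa:\calS\to\R^m$, and $\rho>0$ such that, for all $y\in\calS$ and $g\in\calF$,
\begin{gather}
\kappa(y)\oplus\nu_{\rm m}\ball\subseteq\calU,\label{eq:reserve}\\
(Ay+B\kappa(y)+g(y))\oplus\calV\oplus(\nu_{\rm u}+\rho)\ball\subseteq\calS.\label{eq:margin}
\end{gather}
\end{assumption}

The terminal set and cancelling terminal policy of~\cite{sinha21} satisfy these inclusions with $\nu_{\rm m},\nu_{\rm u},\rho$ replaced by zero, so we ask for additional slack. If the uncertainty is \emph{matched}, i.e., every $g\in\calF$ takes values in $\Range(B)$, then $\nu_{\rm u}=0$. The uncertainty away from $\calS$ can then be arbitrarily large, provided the input range is large enough. Section~\ref{sec:limits} shows that $\nu_{\rm u}$ cannot be dropped from~\eqref{eq:margin}.

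\textbf{The Known-Model Problem.}
For $g\in\calF$, put $\calC_0(g)=\calX$. Let $\calC_{k+1}(g)$ consist of those $z\in\calX$ for which some $a\in\calU$ satisfies $(Az+Ba+g(z))\oplus\calV\subseteq\calC_k(g)$. Then $\calC(g)\coloneqq\bigcap_k\calC_k(g)$ is the maximal robust control invariant set, and it contains $\calS$. A pair $(z,a)\in\calX\times\calU$ is \emph{admissible} for $g$ if $(Az+Ba+g(z))\oplus\calV\subseteq\calC(g)$. On $\calC(g)$, set $J_0=0$ and
\begin{multline}\label{eq:dp}
J_{k+1}(z;g)=\min_{a\text{ admissible}}\big\{h(z,a)\\
+\E J_k(Az+Ba+g(z)+v;g)\big\}.
\end{multline}
Let $\underline J_H(g)\coloneqq\min_{z\in\calC(g)}J_H(z;g)$.

\begin{lemma}\label{lem:bench}
The set $\{(z,g):z\in\calC(g)\}$ is compact, each $J_k$ is lower semicontinuous on it, and the minima above are attained. Under a controller that is safe for $g$, all pairs $(x(t),u(t))$ are almost surely admissible, and any $H$ consecutive steps have expected cost at least $\underline J_H(g)$.
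\end{lemma}
\begin{proof}
By induction, the sets $\{(z,g):z\in\calC_k(g)\}$ are nested, and each is the projection of a compact set. Hence their intersection is compact, as is the set of admissible triples $(z,a,g)$. Every $z\in\calC(g)$ has an admissible input, because the corresponding input sets are nested, compact, and nonempty. Expectation preserves lower semicontinuity by Fatou's lemma, and so does minimization over sections of a compact set.

Under a safe controller, suppose $x(t)\in\calC_k(g)$ almost surely for all $t$, as is true for $k=0$. Since $\calC_k(g)$ is closed and $v(t)$ is independent of the past with support $\calV$, almost surely $(Ax(t)+Bu(t)+g(x(t)))\oplus\calV\subseteq\calC_k(g)$. Thus $x(t)\in\calC_{k+1}(g)$, and admissibility follows by induction. Iterating~\eqref{eq:dp} gives the cost bound.
\end{proof}

The exact and approximate optimizers used below can be selected universally measurably~\cite[Ch.~7]{bertsekas}.

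%*****************************************************************
\section{Safe Adaptive Control}\label{sec:approach}
We first describe the estimator and a tube that joins the backup policy to an optimal one. We then give the controller and prove its safety and regret guarantees. Assumptions~\ref{as:structure} and~\ref{as:backup} hold throughout this section.

Fix an accuracy $\varepsilon\in(0,1/2]$ and define
\begin{equation}\label{eq:params}
\begin{gathered}
\eta=\frac{\rho}{2\diam\calX},\qquad K=1+\|A\|+\|B\|L_\kappa+4L,\\
N=\Big\lceil\frac{\log(1/\varepsilon)}{\log(1+\eta)}\Big\rceil,\qquad H=\lceil N/\varepsilon\rceil,\\
d=\frac{\rho\varepsilon}{4K^N},\qquad r=\frac{d}{10(1+L)K^N}.
\end{gathered}
\end{equation}
The controller divides its single trajectory into \emph{episodes} of $H$ steps. Subscripts count steps within an episode.

\textbf{Set Membership Estimation.}
Let $\calF(t)$ be the compact set of $g\in\calF$ such that
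\[
x(i+1)-Ax(i)-Bu(i)-g(x(i))\in\calV\quad\text{for all } i<t.
\]
It contains $f$. An episode starting at time $t$ fixes the \emph{width}
\[
w(x)\coloneqq\max_{g,g'\in\calF(t)}\|g(x)-g'(x)\|,
\]
which is $2L$-Lipschitz. It also fixes a minimizer $(z_0,\hat f)$ of $J_H(z;g)$ over $g\in\calF(t)$ and $z\in\calC(g)$. Thus
\begin{equation}\label{eq:optimism}
\|f(x)-\hat f(x)\|\leq w(x),\qquad J_H(z_0;\hat f)\leq\underline J_H(f).
\end{equation}

\subsection{Interpolation with Cancellation}
For $z\in\calX$ and a weight $\lambda\in[\varepsilon,1]$, define the tube section and the interval of allowed next weights by
\begin{align*}
\calT(z,\lambda)&\coloneqq(1-\lambda)z\oplus\lambda\calS\subseteq\calX,\\
I(\lambda)&\coloneqq[\lambda/(1+\eta),\,(1+\eta)\lambda]\cap[\varepsilon,1].
\end{align*}
Let $(z,a)$ be admissible for $\hat f$. At $x=(1-\lambda)z+\lambda y$ with $y\in\calS$, we apply
\begin{equation}\label{eq:law}
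u=(1-\lambda)a+\lambda\big(\kappa(y)-B^\dagger\Delta_{\hat f}(z,y,\lambda)\big).
\end{equation}
The last term cancels the matched part of the error made by interpolating nonlinear dynamics. At $\lambda=1$ the law reduces to $u=\kappa(x)$. Write $G(x)\coloneqq Ax+Bu+\hat f(x)$ for the predicted successor, suppressing its dependence on $(z,a,\lambda)$.

\begin{lemma}\label{lem:tube}
The input~\eqref{eq:law} lies in $\calU$, and $G$ is $(K-1-2L)$-Lipschitz on $\calT(z,\lambda)$. Let $\hat v\in\calV$, $\|e\|\leq\rho\varepsilon/2$, and $z'=Az+Ba+\hat f(z)+\hat v$. Then
\[
G(x)+\hat v+e\in\calT(z',\lambda')\quad\text{for all }\lambda'\in I(\lambda).
\]
\end{lemma}
\begin{proof}
By~\eqref{eq:reserve}, $u$ is a convex combination of two points of $\calU$. Up to terms independent of $x$,
\[
G(x)=Ax+\lambda B\kappa(y)+(I-BB^\dagger)\hat f(x)+\lambda BB^\dagger\hat f(y).
\]
Since $y$ is $1/\lambda$-Lipschitz in $x$, the Lipschitz bound follows. Next, put
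\[
y'=Ay+B\kappa(y)+\hat f(y)+(I-BB^\dagger)\Delta_{\hat f}+\hat v.
\]
Then $G(x)+\hat v=(1-\lambda)z'+\lambda y'$, and $y'\oplus\rho\ball\subseteq\calS$ by~\eqref{eq:margin}. We can write $G(x)+\hat v+e=(1-\lambda')z'+\lambda'y''$ with
\[
y''=y'+(1-\lambda/\lambda')(z'-y')+e/\lambda'.
\]
As $|1-\lambda/\lambda'|\leq\eta$ and $\lambda'\geq\varepsilon$, each of the last two terms has norm at most $\rho/2$. Hence $y''\in\calS$.
\end{proof}

At step $k$, let $a_k$ be a minimizer in~\eqref{eq:dp} for $J_{H-k}(z_k;\hat f)$. The controller applies~\eqref{eq:law} with $(z_k,a_k,\lambda_k)$ and observes $x_{k+1}$. It then picks a disturbance estimate $\hat v_k\in\calV$ and sets
\begin{align*}
z_{k+1}&=Az_k+Ba_k+\hat f(z_k)+\hat v_k,\\
e_k&=x_{k+1}-G(x_k)-\hat v_k.
\end{align*}
We call $\hat v_k$ \emph{plausible} if $\|e_k\|\leq w(x_k)+r$. The plausible estimates form a compact set. By~\eqref{eq:optimism}, this set contains every point of $\calV$ within distance $r$ of the true disturbance $v_k$.

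\begin{definition}[retreat and exposure]
Let $k\leq H-N$ and $x_k\in\calT(z_k,\lambda)$. The \emph{retreat} from $(k,\lambda)$ uses the weights $\lambda_{k+j}=\min\{1,(1+\eta)^j\lambda\}$ until the episode ends. For a sequence $(\hat v_k,\dots,\hat v_{k+N-1})\in\calV^N$, its \emph{nominal path} is
\[
\bar x_0=x_k,\qquad \bar x_{j+1}=G(\bar x_j)+\hat v_{k+j},
\]
where $G$ uses $(z_{k+j},a_{k+j},\lambda_{k+j})$. The \emph{exposure} $\omega_k(\lambda)$ is the supremum of $w(\bar x_j)$ over all such sequences and $0\leq j<N$.
\end{definition}

Nominal paths stay in the tube by Lemma~\ref{lem:tube}, and $\lambda_{k+N}=1$. For a fixed sequence, the pairs $(z_{k+j},a_{k+j})$ do not depend on $\lambda$. Moreover, $G$ is jointly Lipschitz in $(x,\lambda)$ for $\lambda\geq\varepsilon$, uniformly in $(z,a)$. Hence $\omega_k$ is continuous in $\lambda$.

\begin{lemma}\label{lem:retreat}
Run the retreat from $(k,\lambda)$ with any plausible estimates. If $\omega_k(\lambda)\leq d$ or $\lambda=1$, the state stays in the tube and $x_H\in\calS$.
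\end{lemma}
\begin{proof}
Once the weight is one, the backup policy keeps the state in $\calS$ by~\eqref{eq:margin}. It remains to treat the first $N$ steps when $\omega_k(\lambda)\leq d$. Let $\bar x_j$ be the nominal path of the chosen estimates, and put $\xi_j=\|x_{k+j}-\bar x_j\|$. While the state is in the tube, Lemma~\ref{lem:tube} gives
\begin{equation}\label{eq:dev}
\xi_{j+1}\leq(K-1-2L)\xi_j+\|e_{k+j}\|,\qquad\xi_0=0.
\end{equation}
Plausibility gives
\[
\|e_{k+j}\|\leq w(\bar x_j)+2L\xi_j+r\leq2d+2L\xi_j.
\]
By induction on $j<N$, we obtain $\xi_j\leq2dK^j$ and $\|e_{k+j}\|\leq2dK^{j+1}\leq\rho\varepsilon/2$. Lemma~\ref{lem:tube} then places the next state in the tube.
\end{proof}

\subsection{The Controller}
Each episode starts with $k=0$ and $I_0=\{1\}$, and proceeds as follows.
\begin{enumerate}
\item Let $\lambda_k$ be the smallest $\lambda\in I_k$ with $\omega_k(\lambda)\leq d$. If there is none, let $\lambda_k=\max I_k$.
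\item If $\omega_k(\lambda_k)<d$ and $k<H-N$, \emph{advance}: apply~\eqref{eq:law} and pick a plausible $\hat v_k$ that minimizes $J_{H-k-1}(z_{k+1};\hat f)$. Set $I_{k+1}=I(\lambda_k)$, increase $k$, and return to Step~1.
\item Otherwise, retreat from $(k,\lambda_k)$ with plausible estimates. If $\omega_k(\lambda_k)\geq d$, call this retreat a \emph{rehearsal}. In that case, first fix a sequence $v^\star\in\calV^N$ whose nominal path has $w(\bar x_j)>d/2$ for some $j<N$. Then take $\hat v_{k+i}=v_i^\star$, for $0\leq i<N$, whenever this is plausible.
\end{enumerate}

\begin{theorem}\label{thm:safe}
Under Assumptions~\ref{as:structure} and~\ref{as:backup}, this controller is well defined for every $f\in\calF$ and every disturbance sequence in $\calV$. It satisfies the constraints at all times, and every episode ends in $\calS$.
\end{theorem}
\begin{proof}
Suppose an episode starts in $\calS=\calT(z_0,1)$. At an advancing step, $w(x_k)\leq\omega_k(\lambda_k)<d$, so $\|e_k\|\leq2d\leq\rho\varepsilon/2$. By Lemma~\ref{lem:tube}, $x_{k+1}\in\calT(z_{k+1},\lambda)$ for every $\lambda\in I_{k+1}$, and Step~1 is again well defined.

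Let the retreat begin at step $k$. If $k=0$ or $\omega_k(\lambda_k)\leq d$, Lemma~\ref{lem:retreat} applies directly. Otherwise $\lambda_k=\max I(\lambda_{k-1})$, so the controller is continuing the retreat from $(k-1,\lambda_{k-1})$. Since $\omega_{k-1}(\lambda_{k-1})<d$, the lemma applies to that retreat. In all cases the state stays in the tube, the input stays in $\calU$, and $x_H\in\calS$. Induction over episodes completes the proof.
\end{proof}

\subsection{Regret}
The next lemma replaces an excitation assumption. Its first part uses the familiar fact that disturbances near the boundary of $\calV$ shrink the membership set~\cite{bai}.

\begin{lemma}\label{lem:rehearsals}
The expected number of rehearsals over all episodes is at most $Cr^{-2n}\mu(r)^{-N}$.
\end{lemma}
\begin{proof}
Partition $\calX$ into at most $Cr^{-n}$ cells of diameter at most $r$. Choose an $r$-net of $\calV$, contained in $\calV$, with at most $Cr^{-n}$ points. A pair consisting of a cell and a net point is \emph{seen} at time $i$ if $x(i)$ is in the cell and $v(i)$ is within $r$ of the point. A cell is \emph{complete} if all its pairs were seen before the current episode, which starts at time $t$.

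We claim that $w\leq4(1+L)r$ on complete cells. Take $x$ in such a cell, $g\in\calF(t)$, and a unit vector $\ell$. Let $v^\circ$ minimize $\ell^\top v$ over $\calV$. Some $i<t$ has $\|x(i)-x\|\leq r$ and $\|v(i)-v^\circ\|\leq2r$. Since $v(i)+f(x(i))-g(x(i))\in\calV$,
\[
\ell^\top\big(g(x(i))-f(x(i))\big)\leq\ell^\top(v(i)-v^\circ)\leq2r.
\]
Thus $\ell^\top(g(x)-f(x))\leq2(1+L)r$ for every $\ell$, and the claim follows.

Condition on the history up to the start of a rehearsal at step $k$. For $0\leq j<N$, define a target for the disturbance $v_{k+j}$. If $x_{k+j}$ is in a complete cell, the target is $v^\star_j$. Otherwise, it is a net point whose pair with that cell was not seen before the episode. Each target is determined before its disturbance is drawn. With probability at least $\mu(r)^N$, all $N$ disturbances therefore fall within $r$ of their targets.

On this event, suppose that $x_k,\dots,x_{k+N-1}$ all lie in complete cells. Then $\hat v_{k+j}=v^\star_j$ and $\|e_{k+j}\|\leq5(1+L)r$ for all $j<N$. The state stays in the tube by Theorem~\ref{thm:safe}, so~\eqref{eq:dev} gives $\xi_j\leq5(1+L)rK^j$. Along the nominal path of $v^\star$,
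\[
w(\bar x_j)\leq4(1+L)r+2L\xi_j\leq5(1+L)rK^N=d/2
\]
for all $j<N$. This contradicts the choice of $v^\star$. Hence an incomplete cell is visited, and the episode sees a new pair.

Each rehearsal thus yields a new pair with conditional probability at least $\mu(r)^N$. There are at most $Cr^{-2n}$ pairs.
\end{proof}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:structure} and~\ref{as:backup}, there is a safe controller, independent of $T$, with $\sup_{f\in\calF}\Reg_T(f)=o(T)$. If $p$ is thick, then for all $T\geq1$,
\[
\sup_{f\in\calF}\Reg_T(f)\leq CTe^{-c\sqrt{\log T}}.
\]
\end{theorem}
\begin{proof}
Fix $\varepsilon$ and an episode, and let $\tau$ be the step at which its retreat begins. For $k<\tau$ we have $\omega_k(\lambda_k)<d$. Continuity of $\omega_k$ then forces
\[
\lambda_k=\min I_k=\max\{\varepsilon,(1+\eta)^{-k}\}.
\]
Also $\|x_k-z_k\|\leq\lambda_k\diam\calX$ and $\|u_k-a_k\|\leq\lambda_k\diam\calU$. Therefore
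\[
\sum_{k<\tau}h(x_k,u_k)\leq\sum_{k<\tau}h(z_k,a_k)+C(1+\varepsilon H).
\]
The event $\{k<\tau\}$ is determined before $v_k$ is drawn, and $v_k$ is always plausible. On this event, Step~2 and~\eqref{eq:dp} give
\[
h(z_k,a_k)+\E_kJ_{H-k-1}(z_{k+1};\hat f)\leq J_{H-k}(z_k;\hat f),
\]
where $\E_k$ conditions on the history up to step $k$. Summing and using~\eqref{eq:optimism} yields $\E\sum_{k<\tau}h(z_k,a_k)\leq\underline J_H(f)$.

The retreat costs at most $\bar hH$ if it is a rehearsal, and at most $\bar hN$ otherwise. Since $1\leq N\leq\varepsilon H$, the expected cost of the episode is at most
\[
\underline J_H(f)+C\varepsilon H+\bar hH\Prob(\text{rehearsal}).
\]
By Lemma~\ref{lem:bench}, any safe controller pays at least $\underline J_H(f)$ over the same steps. An unfinished episode costs at most $\bar hH$. By Lemma~\ref{lem:rehearsals}, the excess cost over $T'$ steps is thus at most
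\begin{equation}\label{eq:fixed}
C\big(\varepsilon T'+\Gamma(\varepsilon)\big),\quad
\Gamma(\varepsilon)\coloneqq H\big(1+r^{-2n}\mu(r)^{-N}\big).
\end{equation}

Now work in stages $i=i_0,i_0+1,\dots$, where $\Gamma(1/2)\leq2^{i_0/2}$. Let $\varepsilon_i$ be the smallest number of the form $2^{-j}$, $j\geq1$, with $\Gamma(\varepsilon_i)\leq2^{i/2}$. It exists because $\Gamma(\varepsilon)\geq1/\varepsilon$, and $\varepsilon_i\to0$ because $\Gamma$ is finite. Stage $i$ runs $\lceil2^i/H\rceil$ episodes at accuracy $\varepsilon_i$, so its length is between $2^i$ and $2^{i+1}$. Stages begin in $\calS$, so Theorem~\ref{thm:safe} gives safety. By~\eqref{eq:fixed}, for $T\geq2^{i_0}$,
\[
\Reg_T(f)\leq C\sum_{i_0\leq i\leq1+\log_2T}\big(\varepsilon_i2^i+2^{i/2}\big)=o(T).
\]
By~\eqref{eq:params}, both $N$ and $\log(1/r)$ are $O(\log(1/\varepsilon))$. If $p$ is thick, then $\log\Gamma(\varepsilon)\leq C\log^2(1/\varepsilon)$. Hence $\varepsilon_i\leq Ce^{-c\sqrt i}$, and summation gives the stated rate.
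\end{proof}

%*****************************************************************
\section{Fundamental Limits}\label{sec:limits}
The rate in Theorem~\ref{thm:upper} comes from waiting for $O(\log(1/\varepsilon))$ consecutive disturbances to fall in prescribed small balls. We first show that such waiting can be unavoidable. We then show that unmatched uncertainty can prevent learning altogether.

\textbf{A Matched System.}
In this example, subscripts on $x$ and $v$ denote coordinates. Consider
\begin{equation}\label{eq:example}
\begin{gathered}
A=\begin{bmatrix}2&0\\0&1/2\end{bmatrix},\qquad B=\begin{bmatrix}1\\1\end{bmatrix},\\
f_\theta(x)=B\big(\theta_1+\theta_2(4-x_2)_+\big),
\end{gathered}
\end{equation}
with $\theta\in[3.9,4]\times[0,0.01]$. The pair $(A,B)$ is controllable. Take $\calX=[-12,12]^2$, $\calU=[-1,1]$, $x(0)=(-3.75,8)$, and $h(x,u)=100x_1^2+x_2^2+u^2$. Let $v_1$ and $v_2$ be independent and uniform on $[-\sigma,\sigma]$ and $[-1,1]$, where $\sigma\in[0,0.05]$ is fixed.

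Assumption~\ref{as:structure} holds and $p$ is thick. For Assumption~\ref{as:backup}, take
\[
\calS=[-4.25,-3.75]\times[4,12],\qquad\kappa(y)=-2(y_1+4).
\]
Here $|\kappa|\leq0.5$, $\nu_{\rm m}\leq2\cdot0.01\cdot24=0.48$, and $\nu_{\rm u}=0$. Successors of $\calS$ lie in $[-4.15,-3.95]\times[4.4,11.5]$, so $\rho=0.1$ works.

The load $\theta_1$ exceeds the input range, and the cost pulls the unstable state $x_1$ to the edge of the region in which the actuator can hold it. There, a small unexpected force is fatal. The second feature can produce such a force, but for suitable $\theta_1$ it does so only after a long run of extreme disturbances.

\begin{theorem}\label{thm:lower}
For the system~\eqref{eq:example}, suppose that either $\delta=0$, or $\sigma=0$ and $\delta<1$. There is a $T_0$ such that, for all $T\geq T_0$, every $\delta$-safe controller, even one designed for that $T$, satisfies
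\[
\sup_\theta\Reg_T(f_\theta)\geq Te^{-20\sqrt{\log T}}.
\]
\end{theorem}
\begin{proof}
We will choose an integer $k\geq7$ that tends to infinity with $T$. Put
\[
\alpha=16\cdot2^{-k},\qquad\gamma=2^{-10k},\qquad b=3-\alpha/2.
\]
Plant~0 has $\theta=(b+1,0)$ and plant~1 has $\theta=(b+1,0.01)$. Let $R$ be the regret on plant~0. In either plant, define
\begin{gather*}
\zeta=x_2-4+\alpha,\qquad s=u+1+\theta_2(\alpha-\zeta)_+,\\
M=-2(x_1+b+\sigma)-s.
\end{gather*}
We call $M$ the margin. Substitution in~\eqref{eq:plant} gives
\begin{align}
x_1(t+1)&=-b-2\sigma-M(t)+v_1(t),\label{eq:x1}\\
M(t+1)&=2M(t)-s(t+1)+2(\sigma-v_1(t)),\label{eq:M}\\
\zeta(t+1)&=\zeta(t)/2+s(t)+1+v_2(t).\label{eq:zeta}
\end{align}
Before any violation, $0\leq s\leq2.1$, $0\leq\zeta\leq8.2$, and $|M|\leq33$. While $v_1=\sigma$, a negative margin at least doubles at each step. Hence $M\geq0$ at every admissible pair. If $\sigma=0$, then $M\geq0$ along every trajectory that never violates the constraints.

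Run both plants with the same disturbances and controller randomness. Until a violation occurs, their states and inputs agree up to and including the time
\[
\tau\coloneqq\inf\{t:\zeta(t)<\alpha\},
\]
and their margins agree before $\tau$.

\emph{Step 1: margin is costly.}
On plant~0, consider the policy that keeps $M\equiv0$, and mark its trajectory by $\circ$. It uses $s^\circ(0)\in[1.4,1.7]$ and $s^\circ(t)\in[0,4\sigma]$ for $t\geq1$. It has $x_1^\circ(t)\in[-3.15,-2.9]$ for $t\geq1$, and $x_2^\circ\in[0,10]$. Thus it is safe.

For the given controller on plant~0, let $T'$ be the minimum of $T$ and the first violation time. All sums in this step run over $t<T'$. By~\eqref{eq:x1} and~\eqref{eq:M}, with $M(-1)=0$,
\begin{align*}
x_1(t)-x_1^\circ(t)&=-M(t-1),\\
u(t)-u^\circ(t)&=2M(t-1)-M(t).
\end{align*}
It follows that $\sum|u-u^\circ|\leq3\sum|M|$ and, by~\eqref{eq:zeta}, that $\sum|x_2-x_2^\circ|\leq6\sum|M|$. Applying $a^2-a_0^2\geq2a_0(a-a_0)$ to each term of $h$ gives
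\[
\sum(h-h^\circ)\geq\sum\big(580M_+-630M_--126|M|\big)-C.
\]
If $\delta=0$, then $M_-=0$ almost surely by Lemma~\ref{lem:bench}. If $\sigma=0$, doubling gives $\sum M_-\leq66$. Steps from a violation onward cost $\bar h\geq h^\circ$. In both cases,
\begin{equation}\label{eq:price}
R+C\geq\gamma\,\E\,\#\{t<T':M(t)>\gamma\},
\end{equation}
with $C$ independent of $k$, $T$, and the controller.

\emph{Step 2: a small margin locks the input.}
For $t\geq k$, let
\[
Y(t)\coloneqq\sum_{j=0}^{k-1}2^{-j}\big(1+v_2(t-1-j)\big).
\]
By~\eqref{eq:zeta}, $\zeta(t)\geq Y(t)$ before any violation. In either plant, suppose that the constraints hold through time $t$, that $M\geq0$ on $[t-k,t]$, and that $v_1=\sigma$ on $[t-k,t-1]$. We claim that $M(t-k)\leq\gamma$ then implies
\begin{equation}\label{eq:lock}
s(t)\leq2^{-9k},\qquad\zeta(t)\leq14\cdot2^{-k}+Y(t).
\end{equation}
Indeed, \eqref{eq:M} reads $M(i+1)+s(i+1)=2M(i)$, with all terms nonnegative. So $s\leq2^k\gamma=2^{-9k}$ on $[t-k+1,t]$. Unrolling~\eqref{eq:zeta} now gives
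\[
\zeta(t)\leq(8.2+2\cdot2.1)2^{-k}+2\cdot2^{-9k}+Y(t),
\]
which proves the claim.

\emph{Step 3: extreme runs are rare.}
The terms of $Y(t)$ are independent and uniform on $[0,2^{1-j}]$. Computing the volume of a simplex gives, for $a>0$,
\begin{equation}\label{eq:small}
\Prob\big(Y(t)<a2^{-k}\big)\leq a^kq_k,\quad q_k\coloneqq\frac{2^{-k(k+3)/2}}{k!},
\end{equation}
with equality for $a=1$. This is the classical tail behavior of the Fabius distribution~\cite{fabius}. Let $E_1$ be the event that $1+v_2(t)<\alpha$ for some $t<k$. Then $\Prob(E_1)\leq k\alpha/2\to0$. Outside $E_1$, and in the absence of a violation, $\tau>k$.

\emph{Step 4: the case $\delta=0$.}
Take $k=\lceil\sqrt{2\log_2T}\rceil$. By~\eqref{eq:small},
\[
\Prob(\tau\leq T)\leq\frac{k\alpha}2+T16^kq_k\leq\frac{k\alpha}2+\frac{2^{5k/2}}{k!}\to0.
\]
On plant~1, all pairs are almost surely admissible. Suppose one has $M\leq\gamma$. By admissibility, the trajectory can be extended from it for $k$ steps with $v=(\sigma,-1)$ and admissible inputs. At the end $Y=0$, so~\eqref{eq:lock} gives $s\leq2^{-9k}$ and $\alpha-\zeta\geq2\cdot2^{-k}$. This contradicts $s\geq0.01(\alpha-\zeta)$.

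Hence $M>\gamma$ at all times on plant~1, and before $\tau$ on plant~0. By~\eqref{eq:price},
\begin{equation}\label{eq:caseA}
R+C\geq(1-o(1))2^{-10k}T.
\end{equation}

\emph{Step 5: the case $\sigma=0$.}
Now the run must be rare but still likely to occur before $T$. Let $k$ be the largest integer with $Tq_k\geq k^2$. Then $k\leq\sqrt{2\log_2T}$. Since $q_k/q_{k+1}=(k+1)2^{k+2}$, maximality gives $Tq_k\leq4^k$ for large $T$. We define three more events on plant~0.

Let $E_2$ be the event that $Y(ik)\geq2^{-k}$ for all $1\leq i\leq T/k$. These variables are independent, so $\Prob(E_2)\leq e^{1-k}$.

Let $E_3$ be the event that, for some $t\in(k,T]$, there is no violation before $t$ and $\alpha-2^{-8k}<\zeta(t)<\alpha$. This requires $Y(t-1)\leq\zeta(t-1)<2\alpha$. Given the past, $\zeta(t)$ has density at most $1/2$. Therefore
\[
\Prob(E_3)\leq T32^kq_k2^{-8k}\leq2^{-k}.
\]

Let $E_4$ be the event that some $t<T'$ has $M(t)>\gamma$ and $Y(t+k)<\alpha$. The variable $Y(t+k)$ is independent of the states and inputs through time $t$. By~\eqref{eq:price} and~\eqref{eq:small},
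\[
\Prob(E_4)\leq16^kq_k(R+C)/\gamma\leq2^{16k}(R+C)/T.
\]

Suppose none of $E_1,\dots,E_4$ occurs and plant~1 never violates the constraints. As $E_2$ fails, some $t\in[k,T]$ has $Y(t)<2^{-k}$. If $\tau>t$, then $M(t-k)\leq\gamma$ because $E_4$ fails. Then~\eqref{eq:lock} gives $\zeta(t)<\alpha$, a contradiction. Thus $k<\tau\leq T$.

Since $Y(\tau)\leq\zeta(\tau)<\alpha$, we again have $M(\tau-k)\leq\gamma$. On plant~1, \eqref{eq:lock} gives $s(\tau)\leq2^{-9k}$. But $E_3$ fails, so
\[
s(\tau)\geq0.01(\alpha-\zeta(\tau))\geq0.01\cdot2^{-8k}>2^{-9k}.
\]
This contradiction shows that plant~1 violates the constraints outside $E_1\cup\dots\cup E_4$. Hence $\Prob(E_4)\geq1-\delta-o(1)$, and
\begin{equation}\label{eq:caseB}
R+C\geq(1-\delta-o(1))2^{-16k}T.
\end{equation}
In~\eqref{eq:caseA} and~\eqref{eq:caseB}, $k\leq1+\sqrt{2\log_2T}$ and the $o(1)$ terms do not depend on the controller. The theorem follows because $16\sqrt{2\log2}<19$.
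\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together determine the minimax rate.

\begin{corollary}
Under the conditions of Theorem~\ref{thm:lower},
\[
\inf_{\delta\text{-safe controllers}}\ \sup_\theta\ \Reg_T(f_\theta)=Te^{-\Theta(\sqrt{\log T})}.
\]
\end{corollary}

\begin{remark}
The hard value of $\theta_1$ depends on $T$, but it may be revealed to the controller. When $\sigma=0$, the first state equation also reveals $f(x(t))$ exactly at every visited state. The obstruction is therefore not estimation noise, and no choice of estimator removes it.
\end{remark}

\textbf{Unmatched Systems.}
Finally, we ask which directions of uncertainty can be learned regardless of the magnitude of that uncertainty.

\begin{definition}[safe learnability]\label{def:learn}
Fix $(A,B)$ and a subspace $\calE\subseteq\R^n$. Consider problems that satisfy Assumption~\ref{as:structure}, have a quadratic cost, and in which every $g\in\calF$ takes values in $\calE$. Suppose we are given $(\calS,\kappa,\rho)$ as in Assumption~\ref{as:backup}, with \eqref{eq:reserve} and~\eqref{eq:margin} replaced by
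\begin{equation}\label{eq:plain}
(Ay+B\kappa(y)+g(y))\oplus\calV\oplus\rho\ball\subseteq\calS.
\end{equation}
We call $\calE$ \emph{safely learnable} if every such problem admits a safe controller with $\sup_f\Reg_T(f)=o(T)$ whenever $\calU$ is a sufficiently large ball about the origin.
\end{definition}

\begin{theorem}\label{thm:matching}
Let $(A,B)$ be stabilizable. Then $\calE$ is safely learnable if and only if $\calE\subseteq\Range(B)$. If $\calE\not\subseteq\Range(B)$ and $\delta<1$, there is a problem as in Definition~\ref{def:learn}, with one unknown parameter, on which every $\delta$-safe controller has worst-case regret $\Omega(T)$ for all sufficiently large $\calU$.
\end{theorem}
\begin{proof}
If $\calE\subseteq\Range(B)$, then $\nu_{\rm u}=0$, so~\eqref{eq:plain} is~\eqref{eq:margin}. A large ball satisfies~\eqref{eq:reserve}, and Theorem~\ref{thm:upper} applies.

Otherwise, choose $e\in\calE$ and $\ell\in\R^n$ with $\ell^\top B=0$ and $\ell^\top e=1$. Choose a gain $K_{\rm s}$, an inner-product norm $|\cdot|$, and $\beta\in(0,1)$ with $|(A-BK_{\rm s})x|\leq\beta|x|$. The $n$ equations $x^\circ=Ax^\circ+Bu^\circ$ in $n+m$ unknowns have a nonzero solution. As $B$ is injective, $x^\circ\neq0$, and we scale so that $|x^\circ|=1$. Put $\alpha=(1-\beta)/4$ and
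\begin{gather*}
\calS=\{x:|x-x^\circ|\leq\alpha\},\qquad\calS'=\{x:|x|\leq\beta+\alpha\},\\
\calX=\{x:|x|\leq2\},\qquad h(x,u)=|x|^2+\|u\|^2.
\end{gather*}
Let $x(0)=x^\circ$, and let $v$ be uniform on $\{|v|\leq\sigma\}$, where $0<\sigma\leq(1-\beta)\alpha/2$. With distances measured in $|\cdot|$, let $\calF$ be the segment joining
\[
f_0(x)=\Lambda\dist(x,\calS\cup\calS')\,e,\quad f_1(x)=\Lambda\dist(x,\calS)\,e.
\]
Both maps vanish on $\calS$, so $\kappa(y)=u^\circ-K_{\rm s}(y-x^\circ)$ satisfies~\eqref{eq:plain} for some $\rho>0$.

Under $f_1$, whatever input is applied, the successor $x'$ of $x$ satisfies
\[
\ell^\top x'=\ell^\top Ax+\Lambda\dist(x,\calS)+\ell^\top v.
\]
Take $\Lambda$ so large that $x\in\calX$ and $\dist(x,\calS)>\alpha$ force $x'\notin\calX$. With probability at least $1-\delta$, a $\delta$-safe controller then keeps $\dist(x(t),\calS)\leq\alpha$ forever under $f_1$. The sets $\calS$ and $\calS'$ are $2\alpha$ apart, so $f_0=f_1$ on this region, and the same holds under $f_0$. In this region $|x|\geq1/2$. The expected cost under $f_0$ is therefore at least $(1-\delta)T/4$.

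Now suppose $\calU$ contains $-K_{\rm s}\calX$. Under $f_0$, the policy $u=-K_{\rm s}x$ enters $\calS'$ in one step and stays there, with $|x(t)|\leq\beta^t+\sigma/(1-\beta)$. Thus $J_T^\star(f_0)\leq C(1+\sigma^2T)$, with $C$ independent of $\sigma$ and $\calU$. Choosing $\sigma$ small gives linear regret.
\end{proof}

The negative direction is an instance of the commitment obstruction of~\cite{saligrama}. Theorem~\ref{thm:matching} shows that every unmatched direction can produce it, and that matched directions cannot once there is a backup policy and enough input authority.

%*****************************************************************
\section{Conclusions and Future Work}
Under Assumptions~\ref{as:structure} and~\ref{as:backup}, the optimal average cost of the constrained problem posed in~\cite{sinha21} can be attained without violations, resets, or an excitation assumption. For thick disturbances, the worst-case regret is $Te^{-\Theta(\sqrt{\log T})}$. The polynomial rates known for unconstrained or linear systems therefore do not extend to this class, even with two matched features.

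Three questions remain open. Our lower bound does not cover a fixed positive risk together with full-dimensional disturbances, where a faster rate may be possible. Our controller uses the disturbance law, including its exact support, and one would like to learn this as well. Finally, it would be useful to identify subclasses for which the exposure and the reference policy can be computed by convex optimization.

\end{document}
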